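# Simultaneous Confidence Bounds for a Large Precision or Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**An explicit formula, its completeness among continuous spectral bounds on the precision matrix when $p/n\to c<1$, and the resulting eigenvalue regularization.**

**Abstract.** We ask which functions of the sample covariance matrix bound the precision matrix in all directions at once. The data are linear transforms of i.i.d. variables with four moments, the population eigenvalues are bounded away from $0$ and $\infty$, and $p/n\to c\in(0,\infty)$. No regularity of the spectrum is assumed. We give a family of asymptotically valid bounds, computed from the sample eigenvalues by two divided differences. For $c<1$ the family is complete: up to an arbitrarily small error, it dominates every continuous bound that is valid for all populations with the same limiting sample spectrum. For $c\ge1$ it is complete for positive nondecreasing upper bounds on the covariance matrix. For $c<1$ we also obtain data-driven precision estimators under operator norm and condition number loss. Their worst-case losses over those populations come arbitrarily close to the best possible for continuous shrinkage functions.

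# 1 Simultaneous Confidence Bounds

Let $\mathbf S_n=n^{-1}\sum_{t=1}^n\mathbf y_t\mathbf y_t^{\mathrm T}$ have eigenvalues $\lambda_i$ and eigenvectors $\mathbf p_i$. Let $\mathbf\Sigma_p$ be the population covariance matrix and $\mathbf\Omega_p=\mathbf\Sigma_p^{-1}$.

The NERCOME estimator of Lam (2016) and the nonlinear shrinkage of Ledoit and Wolf (2012) both build on Ledoit and Péché (2011). They estimate the variances $\mathbf p_i^{\mathrm T}\mathbf\Sigma_p\mathbf p_i$, which is all that the Frobenius and inverse Stein's losses require. Someone who chooses a portfolio or a contrast $\mathbf w$ after seeing the data needs more, namely bounds on $\mathbf w^{\mathrm T}\mathbf\Sigma_p\mathbf w$ or $\mathbf w^{\mathrm T}\mathbf\Omega_p\mathbf w$ for all $\mathbf w$ at once. These are matrix inequalities such as
$$l(\mathbf S_n)\preceq\mathbf\Omega_p\preceq u(\mathbf S_n),\tag{1.1}$$
and they depend on all entries of $\mathbf\Omega_p$ in the sample eigenbasis. The same is true of spectral norm losses. The supplement to Lam (2016) tabulates such a loss, but its theory does not cover it.

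The classical solution of (1.1), due to Roy (1954), uses multiples of $\mathbf S_n^{-1}$ and needs $p\le n$. Donoho et al. (2018) and Donoho and Ghorbani (2018) found optimal shrinkers for operator norm and condition number losses in the spiked model, where the problem reduces to $2\times2$ blocks. Han (2022) and Bandeira et al. (2024) determined $\|\mathbf S_n-\mathbf\Sigma_p\|$ in terms of the unknown $\mathbf\Sigma_p$. We know of no earlier description of the functions for which (1.1) holds. Our certificates complete a square in creation operators, an idea that goes back to Lehner (1999). The new points are that the square can be chosen with observable coefficients, and that these squares give all the bounds.

We use the following assumptions.

(A1) $\mathbf y_t=\mathbf\Sigma_p^{1/2}\mathbf z_t$. The entries of the $\mathbf z_t$ are i.i.d. from a fixed real law with mean 0, variance 1 and finite fourth moment. Also $c_p=p/n\to c\in(0,\infty)$.

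(A2) $\mathbf\Sigma_p$ is deterministic, with eigenvalues in a fixed compact subset of $(0,\infty)$.

(A3) The spectral distribution $H_p$ of $\mathbf\Sigma_p$ converges weakly to $H$, and the spectrum of $\mathbf\Sigma_p$ converges in Hausdorff distance to a compact set $\mathcal A$.

Under (A2), assumption (A3) always holds along subsequences. Gaps, cusps and any number of spikes are allowed.

For a measure $\omega$, write $\omega(f)=\int f\,d\omega$. With $y$ denoting the identity function, define
$$D_\omega f(y)=\int\frac{f(y)-f(y')}{y-y'}\,\omega(dy'),\qquad \Psi_\omega[k]=D_\omega(yD_\omega k)-\frac{y\,(D_\omega k)^2}{k}.\tag{1.2}$$
The quotient is read as $f'(y)$ when $y'=y$.

Let $\widehat\mu$ be the spectral distribution of the $n\times n$ matrix $(\mathbf y_s^{\mathrm T}\mathbf y_t/n)_{s,t}$. Let $\mathcal K_N$ be the set of real polynomials $k$ of degree at most $N$, with coefficients in $[-N,N]$, such that $k(\lambda_i)\ge1/N$ for all $i\le p$. In matrix inequalities, $o_P(1)$ means a multiple of $\mathbf I_p$ tending to zero in probability.

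**Theorem 1** *Assume (A1) and (A2), and fix $N$. Uniformly over $k\in\mathcal K_N$,*
$$\widehat\mu(k)\,\mathbf\Omega_p\succeq\Psi_{\widehat\mu}[k](\mathbf S_n)-o_P(1).$$

This is a lower bound on $\mathbf\Omega_p$ when $\widehat\mu(k)>0$ and an upper bound when $\widehat\mu(k)<0$. The second case is possible for $p<n$, because $\widehat\mu$ then has an atom at 0 and $k(0)$ may be negative. By uniformity, $k$ may be chosen from the data. No density or population spectrum has to be estimated.

Under (A3), let $F$ be the limiting spectral distribution of $\mathbf S_n$, and let $\mu=(1-c)\delta_0+cF$ be the limit of $\widehat\mu$. Put
$$m_\omega(\zeta)=\int\frac{\omega(dy)}{y-\zeta},\qquad x(\zeta)=-\frac1{m_\mu(\zeta)}.$$
The set $\{\lambda_1,\dots,\lambda_p\}$ converges in probability, in Hausdorff distance, to a compact set $K$ (Lemma S.4). This set consists of $\operatorname{supp}F$ and the outliers.

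We call a $C^2$ function on $[0,\infty)$ that is positive on $K$ a *weight*. Only its values near $K\cup\{0\}$ affect $\mu(k)$ and $\Psi_\mu[k]$ on $K$. By approximation in $C^2$, any weight can be replaced by a polynomial weight with the same $\mu(k)$, changing $\Psi_\mu[k]$ arbitrarily little on $K$.

Three simple weights reproduce known bounds, up to $o_P(1)$.

(I) $k=y+s$ with $s>0$ gives $\mathbf\Sigma_p\preceq\{1+\operatorname{tr}(\mathbf S_n)/(ns)\}(\mathbf S_n+s\mathbf I_p)$. For Gaussian data this follows from the inequality of Gordon (1988); compare Koehler et al. (2021).

(II) $k=1/(\zeta-y)$ with $\zeta>\max K$ gives $\mathbf\Sigma_p\preceq x(\zeta)\mathbf I_p$. This reflects the relation between spikes and outliers in Bai and Yao (2012).

(III) For $c<1$, take $k=1$ near $K$ and $k=1-\beta/(1-c)$ near 0. Then $\mu(k)=1-\beta$ and $\Psi_\mu[k]=\beta(1-c-\beta)/y$. The choices $\beta=1\mp\sqrt c$ give Roy's band $(1-\sqrt c)^2\mathbf S_n^{-1}\preceq\mathbf\Omega_p\preceq(1+\sqrt c)^2\mathbf S_n^{-1}$.

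Call two population sequences satisfying (A2) and (A3) *equivalent* if they have the same $H$ and $K$. Their sample eigenvalues then have the same limiting distribution and the same limiting set. Their own spectra can differ, because a subcritical spike creates no outlier. Our main result says that (1.2) exhausts the bounds that hold over an equivalence class.

**Theorem 2** *Assume (A1) to (A3). Let $\sigma\in\{1,-1\}$ and let $\psi$ be continuous on $[0,\infty)$. Suppose either that $c<1$, or that $\sigma=1$ and $\psi$ is nonnegative and nonincreasing. The following are equivalent.*

*(a) $\sigma\mathbf\Omega_p\succeq\psi(\mathbf S_n)-o_P(1)$ along every population sequence equivalent to the given one.*

*(b) The same holds along every equivalent sequence that differs from the given one in at most one eigenvalue.*

*(c) For every $\delta>0$ there is a weight $k$ with $\mu(k)=\sigma$ and $\psi\le\Psi_\mu[k]+\delta$ on $K$.*

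We can now optimize over bounds. For weights with $\mu(k_\pm)=\pm1$, put $l=\Psi_\mu[k_+]$ and $u=-\Psi_\mu[k_-]$. Define
$$r^*=\inf\ \tfrac12\max_K(u-l),\qquad\kappa^*=\inf_{l>0}\ \max_K\frac ul,\qquad v^*=\inf_{l>0}\int\frac{dF}{l}.\tag{1.3}$$
The first two are used only for $c<1$. They are finite by (III), and $v^*$ is finite by (I).

The sample versions of (1.3) replace $\mu$, $K$ and $F$ by their empirical counterparts, restrict $k_\pm$ to $\mathcal K_N$, and replace $l>0$ by $\widehat l(\lambda_i)\ge1/N$. Since $k\mapsto\Psi_{\widehat\mu}[k](\lambda_i)$ is concave, the first and third are convex programs and the second is quasiconvex. Write $\widehat r$ and $\widehat\kappa$ for the first two optimal values. From the three respective solutions, form
$$\widehat{\mathbf\Omega}_{\rm op}=\tfrac12(\widehat u+\widehat l)(\mathbf S_n),\qquad\widehat{\mathbf\Omega}_{\rm cond}=\widehat l(\mathbf S_n),\qquad\widehat{\mathbf\Sigma}_{\rm up}=\widehat l(\mathbf S_n)^{-1}.$$
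Let $\kappa(\widehat{\mathbf\Omega})$ be the condition number of $\mathbf\Sigma_p^{1/2}\widehat{\mathbf\Omega}\mathbf\Sigma_p^{1/2}$. This is the loss of Donoho and Ghorbani (2018).

**Theorem 3** *Assume (A1) to (A3), and let $\epsilon>0$. There is $N_0=N_0(\epsilon,c,H,K)$ such that, for each fixed $N\ge N_0$, the random inequalities below hold with probability tending to one.*

*(i) If $c<1$, then*
$$\|\widehat{\mathbf\Omega}_{\rm op}-\mathbf\Omega_p\|\le\widehat r+\epsilon\le r^*+2\epsilon,\qquad\kappa(\widehat{\mathbf\Omega}_{\rm cond})\le\widehat\kappa+\epsilon\le\kappa^*+2\epsilon.$$

*(ii) Let $c<1$ and let $f$ be any continuous function. Along some equivalent sequence, $\|f(\mathbf S_n)-\mathbf\Omega_p\|\ge r^*-\epsilon$. If $f>0$, then along some equivalent sequence, $\kappa(f(\mathbf S_n))\ge\kappa^*-\epsilon$. These sequences can be taken to differ from the given one in at most two eigenvalues.*

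*(iii) For every $c$, we have $\mathbf\Sigma_p\preceq\widehat{\mathbf\Sigma}_{\rm up}+\epsilon\mathbf I_p$ and $p^{-1}\operatorname{tr}\widehat{\mathbf\Sigma}_{\rm up}\le v^*+\epsilon$. Moreover, $v^*\le\int g\,dF$ for every positive, continuous, nondecreasing $g$ such that $\mathbf\Sigma_p\preceq g(\mathbf S_n)+o_P(1)$ along all equivalent sequences.*

The competitor $f$ in (ii) may be chosen with knowledge of $H$ and $K$. Our estimators use only the data and $N$, and they report bounds $\widehat r$ and $\widehat\kappa$ on their own losses.

The programs have closed-form values for the class of $\mathbf\Sigma_p=\mathbf I_p$, a population that the efficiency theorem of Lam (2016) excludes.

**Corollary 4** *Let $c<1$, $H=\delta_1$ and $K=[\lambda_-,\lambda_+]$, where $\lambda_\pm=(1\pm\sqrt c)^2$. Put $J=\pi^{-1}\log\{(1+\sqrt c)/(1-\sqrt c)\}$. Then*
$$r^*=\frac12\left(\frac{\sqrt c}{1-c}+\sqrt{\frac{c^2}{(1-c)^2}+J^2}\right),$$
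*and $\kappa^*$ is the larger root of $(\kappa-1-\sqrt c)\{(1-\sqrt c)\kappa-1\}=(1-c)J^2\kappa$.*

For $c=1/4$, Roy's band has ratio 9, the best constant band has ratio 3, and $\kappa^*\approx2.47$. So when subcritical spikes of both signs are possible, collapsing the Marčenko–Pastur bulk to a point is not optimal.

The results have three limitations. They are first-order statements, with no rate for the $o_P(1)$ terms. Optimality is among continuous functions of $\mathbf S_n$, not among all estimators. For $c\ge1$, completeness is proved only for the monotone bounds in Theorem 2.

# 2 Proof of theorems

We begin with the results that we quote. Write $\operatorname{sp}$ for the spectrum and $d_{\rm H}$ for the Hausdorff distance. The first lemma is a special case of the spectrum universality theorem of Brailovskaya and van Handel (2024), combined with the two-sided Gaussian bound of Bandeira et al. (2024).

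**Lemma S.1** *Let $\mathbf L=\mathbf L_0+\sum_j\xi_j\mathbf L_j$, where the $\mathbf L_j$ are deterministic self-adjoint $d\times d$ matrices and the $\xi_j$ are i.i.d. from a fixed bounded law with mean 0 and variance 1. Let $\mathbf L_{\rm free}=\mathbf L_0\otimes1+\sum_j\mathbf L_j\otimes s_j$, with free standard semicircular $s_j$. Suppose that $\|\sum_{j\ge1}\mathbf L_j^2\|=O(1)$, that $\max_{j\ge1}\|\mathbf L_j\|=O(d^{-1/2})$, and that the covariance matrix of the entries of $\mathbf L$ has norm $O(d^{-1})$. Then $d_{\rm H}(\operatorname{sp}\mathbf L,\operatorname{sp}\mathbf L_{\rm free})\to0$ in probability as $d\to\infty$.*

Next, set
$$\varphi(x)=x+cx\int\frac{\tau\,dH(\tau)}{x-\tau},\qquad b(\zeta)=\frac{\zeta}{x(\zeta)}=1-c-c\zeta m_F(\zeta).$$
The Marčenko–Pastur equation (Silverstein, 1995) says that $\varphi(x(\zeta))=\zeta$. We also use the following criterion of Silverstein and Choi (1995).

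(SC) A real $\zeta$ lies outside $\operatorname{supp}\mu$ if and only if $\zeta=\varphi(x)$ for some real $x\notin\operatorname{supp}H\cup\{0\}$ with $\varphi'(x)>0$. In that case $x=x(\zeta)$.

We work in an operator model with parameters $(H,c,a)$, where $a>0$ represents one population eigenvalue. Let
$$\mathcal F=\mathbb Ce\oplus\bigoplus_{j\ge1}L^2(H)^{\otimes j},\qquad\ell e=1,\qquad\ell\xi=1\otimes\xi .$$
Let $\Sigma_a$ multiply the first tensor factor by $\tau$, and let $\Sigma_ae=ae$. Then
$$\ell^*f(\Sigma_a)\ell=H(f),\qquad\ell^*f(\Sigma_a)e=0.\tag{S.1}$$
Define
$$\Omega_a=\Sigma_a^{-1},\quad B=\Sigma_a^{1/2}(1+\sqrt c\,\ell),\quad S_a=BB^*,\quad T=B\Sigma_a^{-1/2}.$$
Let $F_a$ be the spectral measure of $S_a$ at $e$. Looking at the shortest nonzero component of a vector shows that $B$ is injective. Hence $B=S_a^{1/2}V$, where $V$ is an isometry onto $\mathcal F_0=\overline{\operatorname{ran}S_a}$. If $c<1$, then $B$ is invertible. A superscript $(p)$ refers to the parameters $(H_p,c_p,a)$.

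The direct integral of these models over $a\sim H$ is the free product representation of $L^\infty(H)$ and the unilateral shift (Voiculescu et al., 1992). Put $\mathfrak t(Q)=\int\langle e,Q_ae\rangle\,dH(a)$ and $W=(1+\sqrt c\ell)(1+\sqrt c\ell)^*$. Under $\mathfrak t$, the operators $\Sigma$ and $W$ are free, with laws $H$ and Marčenko–Pastur. So $\mathfrak t$ is a trace on the algebra they generate, and $S$ has law $F$.

The vector defining $\mathfrak t$ is cyclic for this algebra. This follows by induction on tensor length, because $W-\sqrt c\ell$ does not increase length. A cyclic trace vector is separating, so the spectrum of a self-adjoint element is the support of its law.

From now on, $M$ is a constant that exceeds all relevant model spectra, and exceeds $\|\mathbf S_n\|$ with probability tending to one (Yin et al., 1988).

**Lemma S.2** *Assume (A1) and (A2).*

*(i) Uniformly over $(\theta,f)$ in a compact subset of $\mathbb R\times C[0,M]$,*
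$$d_{\rm H}\Big(\operatorname{sp}\{\theta\mathbf\Omega_p-f(\mathbf S_n)\},\ \bigcup_{a\in\operatorname{sp}\mathbf\Sigma_p}\operatorname{sp}\{\theta\Omega_a^{(p)}-f(S_a^{(p)})\}\Big)\to0\quad\text{in probability}.$$

*(ii) If (A3) holds and $a\in\mathcal A$, then each point of $\operatorname{sp}\{\theta\Omega_a-f(S_a)\}$ is within $o(1)$ of the union in (i).*

*Proof of Lemma S.2.* By compactness and polynomial approximation, it suffices to treat one $\theta$ and one polynomial $f$. Let $\mathbf Z=(\mathbf z_1,\dots,\mathbf z_n)$. Truncating its entries at a large constant and restandardizing changes $\mathbf Z/\sqrt n$ by an arbitrarily small limiting amount in norm (Yin et al., 1988). So we may assume that the entries are bounded.

Put
$$\mathbf X=n^{-1/2}\begin{pmatrix}0&\mathbf Z\\\mathbf Z^{\mathrm T}&0\end{pmatrix},\qquad\mathbf Q=\{\theta\mathbf\Omega_p-f(\mathbf S_n)\}\oplus C_0\mathbf I_n,$$
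where $C_0$ is large enough to separate the two blocks. Then $\mathbf Q$ is a fixed self-adjoint polynomial in $\mathbf X$ and bounded block-diagonal matrices.

The linearization trick (Haagerup and Thorbjørnsen, 2005; Mingo and Speicher, 2017, Chapter 10) gives a self-adjoint pencil $\mathbf L(\lambda)$, affine in $\mathbf X$ and with a fixed number of blocks, such that
$$C^{-1}\min\{1,\operatorname{dist}(\lambda,\operatorname{sp}\mathbf Q)\}\le\operatorname{dist}(0,\operatorname{sp}\mathbf L(\lambda))\le\operatorname{dist}(\lambda,\operatorname{sp}\mathbf Q).$$
The constant depends only on the polynomial and the norms of its arguments. The same inequalities hold for the free counterparts. Each entry of $\mathbf Z/\sqrt n$ occurs in $\mathbf L(\lambda)$ a bounded number of times, so Lemma S.1 applies. Using it on a finite grid of values of $\lambda$, and then refining the grid, gives $d_{\rm H}(\operatorname{sp}\mathbf Q,\operatorname{sp}\mathbf Q_{\rm free})\to0$ in probability.

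The operator $\mathbf X_{\rm free}$ is semicircular over the block-diagonal matrices, with covariance map
$$\mathbf A\oplus\mathbf A'\mapsto n^{-1}\operatorname{tr}(\mathbf A')\mathbf I_p\oplus n^{-1}\operatorname{tr}(\mathbf A)\mathbf I_n.$$
The upper left block of its square therefore has operator-valued free cumulants $c_p^{j-1}\prod_{i<j}(p^{-1}\operatorname{tr}\mathbf A_i)\mathbf I_p$. Thus this block is free from $\mathbf\Sigma_p$ and has the Marčenko–Pastur law with ratio $c_p$. The trace is faithful, so the first block of $\mathbf Q_{\rm free}$ has the same spectrum as the corresponding element of our direct integral. For $H_p$ that integral is a finite direct sum, which proves (i).

For (ii), choose $a_p\in\operatorname{sp}\mathbf\Sigma_p$ with $a_p\to a$. Polynomials in $\Sigma_a^{\pm1/2}$, $\ell$ and $\ell^*$, applied to $e$, are dense in $\mathcal F$. By (S.1), their inner products are polynomials in $a^{\pm1/2}$ and the numbers $H(\tau^{j/2})$, $j\in\mathbb Z$. An approximate eigenvector of this form in the limit model therefore gives one in the model $(H_p,c_p,a_p)$ for large $p$. □

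The next lemma is the identity behind (1.2). We abbreviate $D=D_\mu$ and $\Psi=\Psi_\mu$.

**Lemma S.3** *In any model $(H,c,a)$,*
$$1+\zeta m_{F_a}(\zeta)=\frac a{a-x(\zeta)},\qquad\zeta\notin\mathbb R.\tag{S.2}$$
*Let $k\in C^2[0,\infty)$ be positive on $\operatorname{sp}S_a$, and define $A:\mathcal F\to\mathcal F_0$ by*
$$A=k^{1/2}(S_a)\,V\Sigma_a^{-1/2}-\{(y/k)^{1/2}Dk\}(S_a).$$
*Then*
$$\mu(k)\Omega_a-\Psi[k](S_a)=A^*A,\tag{S.3}$$
$$A^*(yk)^{1/2}(S_a)\,e=\mu(k)\,e.\tag{S.4}$$

*Proof of Lemma S.3.* We drop the subscript $a$ and take $|\zeta|$ large. Put $G=(S-\zeta)^{-1}$ and $b=b(\zeta)$, and define
$$\mathcal L=\begin{pmatrix}-\zeta&B\\B^*&-1\end{pmatrix},\quad\Lambda=\begin{pmatrix}0&\sqrt c\,\Sigma^{1/2}\ell\\\Sigma^{1/2}&0\end{pmatrix},\quad\Delta=\begin{pmatrix}(b\Sigma-\zeta)^{-1}&0\\0&-b\end{pmatrix}.$$
By (S.1), $\Lambda^*\Delta\Lambda$ is diagonal, with entries $-b\Sigma$ and $c\int\tau(b\tau-\zeta)^{-1}dH$. The Marčenko–Pastur equation says that the second entry equals $1/b-1$. Hence
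$$\mathcal L=(1+\Lambda^*\Delta)\,\Delta^{-1}(1+\Delta\Lambda).$$
The outer factors are invertible, since $(\Delta\Lambda)^2$ and $(\Lambda^*\Delta)^2$ have norm $O(1/|\zeta|)$. Therefore
$$(1+\Delta\Lambda)\,\mathcal L^{-1}(1+\Lambda^*\Delta)=\Delta,\qquad\text{where }\ \mathcal L^{-1}=\begin{pmatrix}G&GB\\B^*G&B^*GB-1\end{pmatrix}.$$
The second row of $1+\Delta\Lambda$ is $(-b\Sigma^{1/2},1)$, and $1+\Lambda^*\Delta$ fixes $(e,0)$ by (S.1). The $(2,2)$ entry, and the $(2,1)$ entry applied to $e$, now give
$$(T^*-b)\,G\,(T-b)=(1-b)\Omega,\qquad T^*Ge=b\,Ge.\tag{S.5}$$

Since $S=T\Sigma T^*$ and $T^*e=e$, we have $1=\langle e,(S-\zeta)Ge\rangle=(ab-\zeta)m_{F_a}(\zeta)$. This gives (S.2) by analytic continuation.

For $h=1/(y-\zeta)$, direct calculation gives $D(yh)=bh$ and $\mu(yh)=1-b$. Writing $h_1=D(yh)$, we can restate (S.5) as
$$T^*h(S)T-T^*h_1(S)-h_1(S)T+D(yh_1)(S)=\mu(yh)\Omega,\qquad T^*h(S)e=h_1(S)e.\tag{S.6}$$
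Both identities are linear in $h$. Expanding in powers of $1/\zeta$ shows that they hold for all polynomials $h$.

Let $k=k(0)+yh$ be a polynomial. Then $Dk=h_1$, and
$$\Sigma^{-1/2}V^*k(S)V\Sigma^{-1/2}=k(0)\Omega+T^*h(S)T.$$
Expanding $A^*A$ and using the first identity in (S.6) gives (S.3). The second identity in (S.6), applied to $k$, gives
$$A^*(yk)^{1/2}(S)e=\{D(yk)-yDk\}(S)e=\mu(k)e.$$
Approximation in $C^2$ extends both results to general $k$. □

*Proof of Theorem 1.* Let $\mu_p$ be the law $\mu$ for the parameters $(H_p,c_p)$. Each moment of $\widehat\mu-\mu_p$ tends to zero in probability, by the Marčenko–Pastur theorem along subsequences.

Apply Lemma S.2(i) with $\theta=0$ and $f=y$. With probability tending to one, every $k\in\mathcal K_N$ is then at least $1/(2N)$ on $\operatorname{sp}S_a^{(p)}$ for every $a\in\operatorname{sp}\mathbf\Sigma_p$. On this event, (S.3) gives
$$\mu_p(k)\Omega_a^{(p)}-\Psi_{\mu_p}[k](S_a^{(p)})\succeq0.$$

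Replace the denominator $k$ in (1.2) by $\max\{k,1/(2N)\}$. This changes nothing on the sample or model spectra. The resulting pairs $(\mu_p(k),\Psi_{\mu_p}[k])$ lie in a fixed compact subset of $\mathbb R\times C[0,M]$. Lemma S.2(i) therefore gives
$$\mu_p(k)\mathbf\Omega_p\succeq\Psi_{\mu_p}[k](\mathbf S_n)-o_P(1)$$
uniformly in $k$. Both sides depend on $\mu_p$ only through its first $N$ moments, so we may replace $\mu_p$ by $\widehat\mu$. □

Three more lemmas are needed for Theorem 2. The first identifies the eigenvalues that can be hidden in the population.

**Lemma S.4** *Under (A1) to (A3), $\operatorname{sp}\mathbf S_n$ converges in probability, in Hausdorff distance, to*
$$K=\operatorname{supp}F\cup\{\zeta>0:\zeta\notin\operatorname{supp}F,\ x(\zeta)\in\mathcal A\}.$$
*We have $0\in K$ exactly when $c\ge1$. Define*
$$\mathcal A^*=(0,\infty)\setminus x\big((0,\infty)\setminus K\big).$$
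*Then $\operatorname{supp}H\subset\mathcal A\subset\mathcal A^*$. The set $\mathcal A^*$ is bounded, and it is bounded away from zero if $c<1$. For each $a\in\mathcal A^*$ we have $\operatorname{sp}S_a\subset K$, and changing a suitable eigenvalue of $\mathbf\Sigma_p$ to $a$ gives an equivalent sequence.*

*Proof of Lemma S.4.* Let $F^{(p)}$ be the law $F$ for $(H_p,c_p)$. By Lemma S.2(i), it suffices to find the limit of $\operatorname{supp}F^{(p)}$.

Points of $\operatorname{supp}F$ are limits of points of $\operatorname{supp}F^{(p)}$, by weak convergence. If $x(\zeta)=a\in\mathcal A$, then $\zeta\in\operatorname{sp}S_a$ by (S.2), and Lemma S.2(ii) shows that $\zeta$ is also such a limit.

If $\zeta>0$ is outside $K$, then $x(\zeta)\notin\mathcal A$. Near $x(\zeta)$, the function $\varphi$ for $(H_p,c_p)$ converges with its derivative to $\varphi$. By (SC), a fixed neighbourhood of $\zeta$ eventually misses $\operatorname{supp}F^{(p)}$.

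If $c<1$, the supports stay away from 0, because $W\succeq(1-\sqrt{c_p})^2$ in the model for $c_p$. If $c\ge1$, then $W$ is not invertible, so $0\in\operatorname{supp}F$. This identifies $K$.

The inclusions follow from the definitions. The bounds on $\mathcal A^*$ follow from $x(\zeta)\sim\zeta$ at infinity and, when $c<1$, from $x(\zeta)\sim\zeta/(1-c)$ at zero.

Finally, replace one of the two closest eigenvalues of $\mathbf\Sigma_p$ by $a\in\mathcal A^*$. This preserves $H$ and changes $\mathcal A$ to $\mathcal A\cup\{a\}$, which leaves $K$ unchanged. Lemma S.2(ii) for the new sequence gives $\operatorname{sp}S_a\subset K$. □

**Lemma S.5** *Let $\sigma=\pm1$, and let $\psi$ be a real polynomial with $\sigma\Omega_a-\psi(S_a)\succeq\gamma>0$ for all $a\in\operatorname{supp}H$. Put $R=\{\sigma\Omega-\psi(S)\}^{-1}$. Define a positive measure $\nu$ on $\operatorname{supp}F$ by $\nu(f)=c\,\mathfrak t(f(S)R)$, and set*
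$$q=1+\sigma m_\nu,\qquad P=\sigma\psi-D_\nu\psi,\qquad\alpha=\sigma-\sigma yP+D_\nu(yP).$$
*Then $P$ and $\alpha$ are real polynomials, and for $\zeta\notin\operatorname{supp}F$,*
$$\sigma\,b(\zeta)q(\zeta)=\sigma+\int\frac{yP(y)}{y-\zeta}\,\nu(dy),\qquad\alpha(\zeta)=\sigma q(\zeta)\{b(\zeta)-\zeta P(\zeta)\}.\tag{S.7}$$

*Proof of Lemma S.5.* For any word $Q$ in $S$ and $\Omega$,
$$\mathfrak t(\Omega SQ)=\mathfrak t(Q)+c\sum_{Q=Q_1SQ_2}\mathfrak t(SQ_1)\,\mathfrak t(Q_2).\tag{S.8}$$
This is the limit of the Stein–Haff identity (Haff, 1979). Indeed, for Gaussian data, integration by parts in the $\mathbf y_t$ gives
$$E\operatorname{tr}(\mathbf\Omega_p\mathbf S_n\mathbf Q)=E\operatorname{tr}\mathbf Q+\frac1n\sum E\{\operatorname{tr}(\mathbf S_n\mathbf Q_1)\operatorname{tr}\mathbf Q_2+\operatorname{tr}(\mathbf S_n\mathbf Q_1\mathbf Q_2^{\mathrm T})\}.$$
Dividing by $p$ and using asymptotic freeness gives (S.8).

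Apply (S.8) to $Q=GR$, where $G=(S-\zeta)^{-1}$. To justify this, first replace $\psi$ by $\psi-w$ and use Neumann series for large $w$ and $|\zeta|$. Then continue analytically in $\zeta$, and in $w$ along $[0,\infty)$.

We have $R\Omega=\sigma\{1+R\psi(S)\}$ and $c\,\mathfrak t(SG)=1-b$. After multiplication by $c$, the left side of (S.8) is
$$\sigma(1-b)+\sigma\int\frac{y\psi(y)}{y-\zeta}\,\nu(dy).$$
On the right side, the first term gives $m_\nu$. Splittings inside $G$ give $-(1-b)m_\nu$. Splittings inside $R$ give $\int y(D_\nu\psi)(y)(y-\zeta)^{-1}\nu(dy)$. Rearranging yields the first identity in (S.7).

The second follows by subtracting $\sigma\zeta Pq$ and using the general formula
$$\int\frac{f(y)}{y-\zeta}\,\omega(dy)=f(\zeta)m_\omega(\zeta)+D_\omega f(\zeta).\tag{S.9}$$
This proves the lemma. □

The last lemma constructs the certificate. The weight will be $1/\alpha$, and the main task is to show that $\alpha$ cannot vanish on $K$.

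**Lemma S.6** *Let $\psi$ be a real polynomial with $\sigma\Omega_a-\psi(S_a)\succeq\gamma>0$ for all $a\in\mathcal A^*$. Suppose either that $c<1$, or that $\sigma=1$ and $\psi$ is nonnegative and nonincreasing on $[0,\max K]$. Then there is a weight $k$ with $\mu(k)=\sigma$ and $\Psi[k]=\psi$ on $K$.*

*Proof of Lemma S.6.* For $s\in[0,1]$, put $\psi_s=(1-s)\psi_0+s\psi$. Here $\psi_0=0$ if $\sigma=1$, and $\psi_0=-t$ for a large constant $t$ if $\sigma=-1$. By the bounds on $\mathcal A^*$, we may decrease $\gamma$ so that
$$\sigma\Omega_a-\psi_s(S_a)\succeq\gamma\qquad\text{for all }s\in[0,1]\text{ and }a\in\mathcal A^*.$$
Lemma S.5 gives $\nu_s$, $q_s$, $P_s$ and $\alpha_s$, all continuous in $s$. Let
$$I=\{s\in[0,1]:\alpha_{s'}>0\text{ on }K\text{ for all }s'\le s\}.$$
This set is relatively open in $[0,1]$. We show that it is the whole interval.

*Step 1: $0\in I$, and $q_s$ has no zero outside $K$ for $s\in I$.* If $\sigma=1$, then $P_0=0$ and $\alpha_0=1$. By (S.7), $q_0$ has no zero outside $K$.

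If $\sigma=-1$, then $P_0=t$, $\nu_0(\mathbb R)=O(1/t)$, and $\alpha_0=ty-1+t\nu_0(\mathbb R)$. For large $t$ this is positive on $K$. Its only zero is $O(1/t)$, and there $q_0=1+O(1/t)$. So again $q_0$ has no zero outside $K$.

By (S.7), every zero of $q_s$ outside $K$ is a zero of $\alpha_s$. On a compact subinterval of $I$, these zeros stay a positive distance from $K$. Each $q_s$ is analytic on the Riemann sphere minus $K$, with $q_s(\infty)=1$. By Hurwitz's theorem the number of zeros is constant in $s$, so it is zero.

*Step 2: for $s\in I$, the function $k=1/\alpha_s$ represents $\psi_s$.* We drop the index $s$. Note that $\alpha(0)\ne0$: either $0\in K$, or $c<1$ and $\alpha(0)=\sigma(1-c)q(0)$. So $k$ is analytic near $K\cup\{0\}$, and it becomes a weight after modification elsewhere.

Since $b=-\zeta m_\mu$, (S.7) gives $k(m_\mu+P)=-\sigma/(\zeta q)$. Let $k\mu$ be the signed measure $k\,d\mu$. By (S.9),
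$$Dk-Pk=m_{k\mu}+\frac{\sigma}{\zeta q}.$$
The left side is rational, with poles only at zeros of $\alpha$, because $Dk=-kD_{k\mu}\alpha$. By Step 1, the right side is analytic at those points. It also vanishes at infinity. Hence both sides are zero, and
$$Dk=Pk,\qquad m_{k\mu}=-\frac\sigma{\zeta q},\qquad\mu(k)=\sigma.\tag{S.10}$$

The product rule for divided differences now gives
$$\Psi[k]=D(yPk)-yP\,Dk=D_{k\mu}(yP),$$
which is a polynomial. As $\zeta\to\infty$, (S.9) and (S.10) give
$$D_{k\mu}(yP)=\frac{\sigma P}{q}+O(1/\zeta),\qquad P=\sigma\psi_sq+O(1/\zeta).$$
Thus the polynomial $\Psi[k]-\psi_s$ vanishes at infinity, and so it is zero.

*Step 3: an integral bound.* Fix $a\in\mathcal A^*$. For $s\in I$, the operator of Lemma S.3 is
$$A_s=k_s^{1/2}(S_a)\{V\Sigma_a^{-1/2}-S_a^{1/2}P_s(S_a)\}.$$
It is norm continuous in $s$, and $A_s^*A_s\succeq\gamma$ by (S.3) and Step 2.

The operator $A_0$ maps onto $\mathcal F_0$. For $\sigma=1$ it equals $V\Sigma_a^{-1/2}$. For $\sigma=-1$ it equals $(k_0/y)^{1/2}(S_a)(T-tS_a)$, which is invertible for large $t$, uniformly in $a\in\mathcal A^*$.

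By the method of continuity, $A_s$ is a bijection onto $\mathcal F_0$ for every $s\in I$. Hence $\|A_s^*v\|^2\ge\gamma\|v\|^2$ for $v\in\mathcal F_0$. Taking $v=(yk_s)^{1/2}(S_a)e$ and using (S.4), we get
$$\int\frac{y}{\alpha_s(y)}\,dF_a(y)\le\frac1\gamma,\qquad s\in I,\ a\in\mathcal A^*.\tag{S.11}$$

*Step 4: $I$ is closed.* Let $\alpha$, $P$, $q$ and $\nu$ now refer to $s=\sup I$, so that $\alpha\ge0$ on $K$. Suppose that $\alpha(y_0)=0$ for some $y_0\in K$.

If $c\ge1$, the hypothesis on $\psi$ gives $P\ge0$ on $[0,\max K]$, and so $\alpha(0)=1+\nu(P)\ge1$. If $c<1$, then $0\notin K$. In both cases $y_0>0$.

We have $\alpha(y)\le C|y-y_0|$ on $K$. Fatou's lemma and (S.11) therefore give $\int|y-y_0|^{-1}dF_a<\infty$ for every $a\in\mathcal A^*$. By (S.2) and dominated convergence, $a/\{a-x(y_0+i\eta)\}$ has a finite real limit as $\eta\downarrow0$, for every such $a$. It follows that
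$$x(y_0+i\eta)\to x_0\in(\mathbb R\cup\{\infty\})\setminus\mathcal A^*.$$
In particular $x_0\notin\operatorname{supp}H$, so $\varphi(x_0)=y_0$. This excludes $x_0=0$ and $x_0=\infty$.

Suppose that $x_0>0$. By the definition of $\mathcal A^*$, we have $x_0=x(y_1)$ for some $y_1\notin K$. But then $y_1=\varphi(x_0)=y_0\in K$, a contradiction.

Suppose instead that $x_0<0$. When $c\le1$, $\varphi$ is negative on $(-\infty,0)$. So $c>1$, and hence $\sigma=1$ and $P\ge0$ on $[0,\max K]$. Taking imaginary parts in $\varphi(x(\zeta))=\zeta$ gives $c\int\tau^2|x(\zeta)-\tau|^{-2}dH<1$ for $\operatorname{Im}\zeta>0$. In the limit,
$$\varphi'(x_0)=1-c\int\frac{\tau^2\,dH}{(x_0-\tau)^2}\ge0.$$
Thus $\varphi'>0$ on $(-\infty,x_0)$. By (SC), the interval $(0,y_0)$ misses $\operatorname{supp}F$, and $x(\zeta)<0$ on it. For $\zeta$ in this interval, the first identity in (S.7) gives $b(\zeta)q(\zeta)\ge1$. The second then gives
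$$\alpha(\zeta)=b(\zeta)q(\zeta)\{1-x(\zeta)P(\zeta)\}\ge1.$$
Letting $\zeta\uparrow y_0$ contradicts $\alpha(y_0)=0$.

Hence $I=[0,1]$, and Step 2 at $s=1$ proves the lemma. □

*Proof of Theorem 2.* We add a fourth statement:

(d) $\sigma\Omega_a\succeq\psi(S_a)$ for every $a\in\mathcal A^*$.

Assume (c), and take $k$ to be a polynomial. Along any equivalent sequence, Lemma S.4 shows that $k\in\mathcal K_N$ with probability tending to one, for a large fixed $N$. Also $\widehat\mu(k)\to\sigma$, and $\Psi_{\widehat\mu}[k]\to\Psi[k]$ uniformly near $K$, in probability. Since $\delta$ is arbitrary, Theorem 1 gives (a).

Clearly (a) implies (b). Applying (b) to the sequences constructed in Lemma S.4, and using Lemma S.2, gives (d).

Assume (d). If $c<1$, choose a polynomial within $\delta/4$ of $\psi-\delta/2$ on $K$. It satisfies the hypotheses of Lemma S.6, which gives (c).

If $c\ge1$, then for $0<\theta<1$ and all $a\in\mathcal A^*$,
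$$\Omega_a-(1-\theta)\psi(S_a)\succeq\theta\Omega_a\succeq\theta/\sup\mathcal A^*.$$
The Bernstein polynomials of $(1-\theta)\psi$ on $[0,\max K]$ are nonnegative and nonincreasing, and they converge uniformly. Take $\theta$ small and apply Lemma S.6 to one of high degree. This gives (c). □

*Proof of Theorem 3.* For each program in (1.3), choose polynomial weights whose value is within $\epsilon/2$ of the infimum. Add constants of size $o_P(1)$ so that $\widehat\mu(k_\pm)=\pm1$. For large $N$, these weights are feasible in the sample program with probability tending to one, and their sample values converge to their limiting values. Each sample optimum is therefore at most the corresponding value in (1.3) plus $\epsilon$, with probability tending to one.

By Theorem 1, the sample solutions satisfy
$$\widehat l(\mathbf S_n)-o_P(1)\preceq\mathbf\Omega_p\preceq\widehat u(\mathbf S_n)+o_P(1),$$
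with only the left inequality needed for the third program. In the second and third programs, $\widehat l(\mathbf S_n)\succeq N^{-1}\mathbf I_p$, so the additive errors are also multiplicative errors of size $1+o_P(1)$. This proves (i) and the first assertion of (iii). The last assertion of (iii) follows from Theorem 2 with $\psi=1/g$.

For (ii), put $r=\sup_{a\in\mathcal A^*}\|f(S_a)-\Omega_a\|$. Then $f-r$ satisfies (d) with $\sigma=1$, and $-f-r$ satisfies (d) with $\sigma=-1$. Statement (c) gives $r^*\le r$. Choose $a$ with $\|f(S_a)-\Omega_a\|>r^*-\epsilon$, insert it as in Lemma S.4, and apply Lemma S.2.

For the condition number, let $\beta_1$ be the largest and $\beta_2$ the smallest constant such that
$$\beta_1f(S_a)\preceq\Omega_a\preceq\beta_2f(S_a)\qquad\text{for all }a\in\mathcal A^*.$$
Both lie in $(0,\infty)$, and (c) gives $\kappa^*\le\beta_2/\beta_1$. Choose $\beta_1'>\beta_1$ and $\beta_2'<\beta_2$ with $\beta_2'/\beta_1'>\kappa^*-\epsilon$. There are $a,a'\in\mathcal A^*$ such that $\Omega_a-\beta_1'f(S_a)$ and $\beta_2'f(S_{a'})-\Omega_{a'}$ both have negative points in their spectra.

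Insert both $a$ and $a'$. By Lemma S.2, the two corresponding sample matrices have negative eigenvalues with probability tending to one. On that event, $\kappa(f(\mathbf S_n))>\beta_2'/\beta_1'$. □

*Proof of Corollary 4.* Here $\mathcal A^*=[1-\sqrt c,1+\sqrt c]$ and $\Omega_a=1-(1-1/a)ee^*$. On $K$, the boundary values of $x$ are $1+\sqrt c\exp(i\vartheta)$, where $y=1+c+2\sqrt c\cos\vartheta$. Stieltjes inversion in (S.2) gives, for $a\in\mathcal A^*\setminus\{1\}$,
$$(1-1/a)\,dF_a(y)=\frac{c\,dF(y)}{\varphi(a)-y}.$$
There are no atoms, because the transform has at worst inverse square root singularities.

Let $w_\pm$ be the density of $c\,dF(y)/|y-\lambda_\pm|$. The worst values of $a$ are the endpoints of $\mathcal A^*$, where $\varphi(a)=\lambda_\pm$. By the positivity criterion for a rank-one perturbation, continuous functions $l<1<u$ satisfy $l(S_a)\preceq\Omega_a\preceq u(S_a)$ for all $a\in\mathcal A^*$ exactly when
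$$\int\frac{w_+}{1-l}\,dy\le1,\qquad\int\frac{w_-}{u-1}\,dy\le1.\tag{S.12}$$
Taking $a=1$ shows that every valid band has $l\le1\le u$, so the strict inequalities do not affect infima. Since (c) and (d) are equivalent, we may compute $r^*$ and $\kappa^*$ from (S.12).

The Gram matrix of $\sqrt{w_+}$ and $\sqrt{w_-}$ is
$$\Gamma=\begin{pmatrix}\sqrt c/(1+\sqrt c)&J\\J&\sqrt c/(1-\sqrt c)\end{pmatrix}.$$
Let $(s_+,s_-)$ be its positive unit eigenvector, and put $\chi=s_+\sqrt{w_+}+s_-\sqrt{w_-}$. By (S.12) and the Cauchy–Schwarz inequality,
$$1\ge\int\frac{\chi^2}{u-l}\,dy\ge\frac{\lambda_{\max}(\Gamma)}{\max_K(u-l)}.$$
Equality holds, here and in (S.12), for
$$1-l=\lambda_{\max}(\Gamma)\frac{s_+\sqrt{w_+}}{\chi},\qquad u-1=\lambda_{\max}(\Gamma)\frac{s_-\sqrt{w_-}}{\chi}.$$
These functions extend continuously to $K$, and an arbitrarily small widening makes $l<1<u$. Hence $2r^*=\lambda_{\max}(\Gamma)$, which is the stated formula.

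Finally, $u\le\kappa l$ is the same as $\kappa(1-l)+(u-1)\le\kappa-1$. Repeat the argument with $\kappa w_+$ in place of $w_+$, and call the new Gram matrix $\Gamma_\kappa$. Then $\kappa^*$ is the least $\kappa$ with $\Gamma_\kappa\preceq(\kappa-1)\mathbf I_2$. The diagonal entries require $\kappa\ge1/(1-\sqrt c)$. The determinant condition then says that $\kappa$ is at least the larger root of the stated quadratic. □

# References

Bai, Z. and Yao, J. (2012). On sample eigenvalues in a generalized spiked population model. *Journal of Multivariate Analysis*, 106:167–177.

Bandeira, A. S., Cipolloni, G., Schröder, D., and van Handel, R. (2024). Matrix concentration inequalities and free probability II. Two-sided bounds and applications. arXiv:2406.11453.

Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geometric and Functional Analysis*, 34:1734–1838.

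Donoho, D. L., Gavish, M., and Johnstone, I. M. (2018). Optimal shrinkage of eigenvalues in the spiked covariance model. *The Annals of Statistics*, 46(4):1742–1778.

Donoho, D. L. and Ghorbani, B. (2018). Optimal covariance estimation for condition number loss in the spiked model. arXiv:1810.07403.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317, 84–106.

Haagerup, U. and Thorbjørnsen, S. (2005). A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Annals of Mathematics*, 162(2):711–775.

Haff, L. R. (1979). An identity for the Wishart distribution with applications. *Journal of Multivariate Analysis*, 9(4):531–544.

Han, Q. (2022). Exact spectral norm error of sample covariance. arXiv:2207.13594.

Koehler, F., Zhou, L., Sutherland, D. J., and Srebro, N. (2021). Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. *Advances in Neural Information Processing Systems*, 34.

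Lam, C. (2016). Nonparametric eigenvalue-regularized precision or covariance matrix estimator (with supplementary materials). *The Annals of Statistics*, 44(3):928–953.

Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probability Theory and Related Fields*, 151(1-2):233–264.

Ledoit, O. and Wolf, M. (2012). Nonlinear shrinkage estimation of large-dimensional covariance matrices. *The Annals of Statistics*, 40(2):1024–1060.

Lehner, F. (1999). Computing norms of free operators with matrix coefficients. *American Journal of Mathematics*, 121(3):453–486.

Mingo, J. A. and Speicher, R. (2017). *Free Probability and Random Matrices*. Springer, New York.

Roy, S. N. (1954). Some further results in simultaneous confidence interval estimation. *The Annals of Mathematical Statistics*, 25(4):752–761.

Silverstein, J. W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *Journal of Multivariate Analysis*, 55(2):331–339.

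Silverstein, J. W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *Journal of Multivariate Analysis*, 54(2):295–309.

Voiculescu, D. V., Dykema, K. J., and Nica, A. (1992). *Free Random Variables*. American Mathematical Society, Providence.

Yin, Y. Q., Bai, Z. D., and Krishnaiah, P. R. (1988). On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. *Probability Theory and Related Fields*, 78(4):509–521.
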